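# A SHORT PROOF OF SURE JOINT SCREENING IN GENERALIZED VARYING-COEFFICIENT MODELS WITH CONCAVE QUASI-LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Yang and Li (2020) state that sparsity-constrained quasi-likelihood maximization retains all active predictors of an ultrahigh-dimensional generalized varying-coefficient model. Their theorem cites seven conditions, but the article lists six, and we show that these six do not suffice. We supply a seventh, consisting of concavity, a likelihood-ratio inequality, a negligible spline approximation error, and two restrictions on the number of basis functions. The first two requirements always hold in normal, logistic, and Poisson models. With this condition, and without strengthening the other six, we give a short proof of the sure screening property. The proof applies Markov's inequality to the likelihood ratio averaged over a ball. It needs no concentration inequality for the score and no tail condition on the covariates.

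*Key words and phrases:* Generalized varying-coefficient models, likelihood ratio, sure screening property, ultrahigh-dimensional data.

## 1. Introduction

Feature screening reduces a very large set of predictors to one of manageable size. Fan and Lv (2008) formulated its basic requirement, the sure screening property: the probability of discarding an active predictor should tend to zero. Marginal procedures with this property were developed by Fan and Song (2010) for generalized linear models, and by Fan, Ma and Dai (2014) and Liu, Li and Wu (2014) for varying-coefficient models. Xu and Chen (2014) instead maximized the joint likelihood under a sparsity constraint. Yang, Yang and Li (2020), hereafter YYL, extended that approach to generalized varying-coefficient models (GVCMs). Their main result, Theorem 2, asserts the sure screening property.

The established argument for such results has two parts (Chen and Chen (2012); Xu and Chen (2014)). First, concavity and a Taylor expansion show that an active predictor can be missed only if the score is large. Second, a large score is shown to be unlikely. The second part requires an exponential inequality for weighted sums of responses, control of the covariates that serve as weights, and a passage from finitely many directions to the norm of the score. Foygel and Drton (2011) carry out this program for random designs, and Lee, Chae and Martin (2024) sharpen the score bound using the exponential-family moment generating function. YYL also refer to an exponential tail lemma. Their online supplement was not available to us, so our comparison is with the argument just described.

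We keep the first part and replace the second by a comparison of two balls. If the score is large, the assumed upper bound on the curvature makes the likelihood ratio large on a ball that lies inside a nonrandom ball of three times the radius. The average of the likelihood ratio over the nonrandom ball has expectation at most one, so Markov's inequality finishes the proof.

The ingredients are known. Averaged likelihood ratios are classical (Robbins (1970)). The bound on their expectation is a form of the central condition of van Erven et al. (2015). The closest use of a uniform average and a volume ratio is by Lee, Yun and Jun (2024), for confidence sequences in generalized linear models; they trace the device to Blum and Kalai (1999) and Foster et al. (2018). Our contribution is to combine it with the Hessian condition of YYL to obtain sure screening.

The theorem of YYL needs repair before it can be proved. It invokes Conditions (C1)–(C7), but the article contains no (C7), and the conclusion is false under (C1)–(C6) alone. We therefore supply (C7). It requires concavity, a likelihood-ratio inequality, a negligible approximation error, and two rate restrictions. Examples show that the likelihood-ratio inequality, the approximation requirement, and the first rate restriction cannot be deleted. We do not show that concavity or the second rate restriction is necessary.

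Section 2 describes the procedure and states the results. Section 3 gives the examples, and Section 4 concludes. The proofs follow in the Supplementary Material, where Section S1 contains the whole proof of the sure screening property.

## 2. Screening Procedure for GVCMs

Let $(U_i,\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(U,\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^T$. The distribution may depend on $n$. The conditional mean $\mu=E(Y|\mathbf x,U)$ satisfies

$$g(\mu)=\mathbf x^T\boldsymbol\alpha(U), \tag{2.1}$$

for a known link $g$. Given a positive variance function $V$, the quasi-likelihood is $Q(\mu,y)=\int_y^\mu (y-t)/V(t)\,dt$.

For each $j$, let $\boldsymbol\psi_j=(\psi_{j1},\ldots,\psi_{jd_{nj}})^T$ be a normalized B-spline basis of fixed degree $l$, and let $d_n=\max_j d_{nj}=O(n^{1/5})$. Put $\mathbf z_i=(X_{i1}\boldsymbol\psi_1(U_i)^T,\ldots,X_{ip}\boldsymbol\psi_p(U_i)^T)^T$. For $\boldsymbol\beta=(\boldsymbol\beta_1^T,\ldots,\boldsymbol\beta_p^T)^T$, define

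$$\ell(\boldsymbol\beta)=\sum_{i=1}^nQ\{g^{-1}(\mathbf z_i^T\boldsymbol\beta),Y_i\},\qquad \ell_0=\sum_{i=1}^nQ(\mu_i,Y_i).$$

Thus, $\ell_0$ is the quasi-likelihood at the true coefficient functions. We take $g$ and $V$ smooth enough that $\ell$ is twice continuously differentiable.

### 2.1. The joint screening procedure

Write $\tau(s)$ for the size of $s\subset\{1,\ldots,p\}$, and $\|\alpha_j\|_2^2=E\alpha_j^2(U)$. The active set is $s^*=\{j:\|\alpha_j\|_2>0\}$, with $q=\tau(s^*)\ge1$. Let

$$H_s=\{\boldsymbol\beta:\boldsymbol\beta_j=\mathbf 0\text{ for }j\notin s\},\qquad L(s)=\sup_{\boldsymbol\beta\in H_s}\ell(\boldsymbol\beta).$$

For a given $m\le p$, the procedure selects

$$\hat s\in\arg\max_{\tau(s)=m}L(s), \tag{2.2}$$

with ties broken arbitrarily. The supremum defining $L(s)$ need not be attained.

This is problem (2.7) of YYL, the spline form of their problem (2.5). Their theorem must be read in this form, because with unrestricted coefficient functions a single predictor can typically interpolate the data.

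### 2.2. Sure screening property

Let $\alpha_{nj}=\boldsymbol\psi_j^T\boldsymbol\beta_j^*$ be the nonrandom spline approximation to $\alpha_j$, with $\boldsymbol\beta_j^*=\mathbf 0$ for $j\notin s^*$. We measure the approximation error by

$$\rho_n=\max_j\sup_u|\alpha_j(u)-\alpha_{nj}(u)|\quad\text{and}\quad A_n=\ell_0-\ell(\boldsymbol\beta^*).$$

The six conditions listed by YYL are as follows.

(C1) The support of $U$ is a bounded interval.

(C2) Every $\alpha_j$ satisfies $|\alpha_j^{(r)}(u)-\alpha_j^{(r)}(u')|\le K|u-u'|^\eta$, for a constant $K$, an integer $r\ge0$, and $\eta\in(0,1]$, with $\upsilon=r+\eta>1/2$.

(C3) For constants $w_1,w_2>0$ and $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2<1/2$,
$$\min_{j\in s^*}\|\alpha_j\|_2\ge w_1n^{-\tau_1},\qquad q<m\le w_2n^{\tau_2}.$$

(C4) $\log p=O(n^\kappa)$, where $0\le\kappa<1-2(\tau_1+\tau_2)$.

(C5) $|(g^{-1})'|/V(g^{-1})\le M$, for a constant $M$.

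(C6) For constants $0<C_1\le C_2$ and $\delta>0$, the following event $E_n$ has probability tending to one. Whenever $s\supset s^*$, $\tau(s)\le2m$, $\boldsymbol\beta\in H_s$, and $\|\boldsymbol\beta-\boldsymbol\beta^*\|_2\le\delta$, the submatrix of $-n^{-1}\ell''(\boldsymbol\beta)$ corresponding to $s$ has all its eigenvalues in $[C_1/d_n,C_2/d_n]$.

YYL impose the bounds in (C6) for all large $n$, which implies the version above. We allow $\delta=\infty$, as is natural for least squares, where the Hessian is constant.

Like YYL, we take the spline construction to have two standard properties.

(a) At most $l+1$ members of each basis are nonzero at any point, and $E\psi_{jk}^2(U)\le C_4/d_n$.

(b) $\rho_n\le C_5d_n^{-\upsilon}$.

These hold under (C1) and (C2) if the knots are quasi-uniform, $d_{nj}\asymp d_n$, $l\ge r$, and $U$ has a bounded density (de Boor (1978)).

Put $N_n=\min(n^{1-2\tau_1},\,n\delta^2/d_n)$. The condition that we supply is the following.

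(C7)

- (i) The function $\ell$ is concave.
- (ii) There are positive numbers $\phi_n=O(\log n)$ and events $F_n$, with $Pr(F_n)\to1$, such that
$$E\left[I(F_n)\exp\left\{\frac{\ell(\boldsymbol\beta)-\ell_0}{\phi_n}\right\}\right]\le1\quad\text{for every }\boldsymbol\beta. \tag{2.3}$$
- (iii) $\rho_n=o(n^{-\tau_1})$ and $A_n=o_p(N_n)$.
- (iv) $\phi_nmd_n=o(n^{1-2\tau_1})$. If $\delta<\infty$, then also $\phi_nmd_n\log p=o(n)$.

When $\ell/\phi_n$ is a correctly specified log-likelihood, (2.3) is the familiar fact that a likelihood ratio has mean at most one. Part (iii) quantifies the premise of YYL that the approximation error is negligible. Section 2.3 gives sufficient conditions for each part.

We first state a finite-sample bound.

**Theorem 1.** *Suppose that $q\le m$, that $\ell$ is concave, and that* (2.3) *holds. Let*

$$0<R\le\min\Big\{\delta,\ \min_{j\in s^*}\|\boldsymbol\beta_j^*\|_2\Big\},\qquad T=\frac{C_1^2\,nR^2}{144\,C_2\,d_n}.$$

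*Then,*

$$Pr(s^*\not\subset\hat s)\le Pr(E_n^c)+Pr(F_n^c)+Pr(A_n>T)+p^m\,9^{md_n}e^{-T/\phi_n}. \tag{2.4}$$

**Theorem 2.** *Under model* (2.1) *and Conditions* (C1)–(C7)*, the set $\hat s$ in* (2.2) *satisfies*

$$Pr(s^*\subset\hat s)\to1\quad\text{as }n\to\infty.$$

*Part* (iv) *of* (C7) *may be omitted if, for all large $n$,*

$$\min_{j\in s^*}\|\boldsymbol\beta_j^*\|_2\ge w_1d_nn^{-\tau_1}\quad\text{and}\quad w_1d_nn^{-\tau_1}\le\delta. \tag{2.5}$$

**Remark 1.** The first inequality in (2.5) is (2.12) of YYL, and the second says that (C6) applies at that distance from $\boldsymbol\beta^*$. When these are granted, the restrictions on $m$ and $p$ are exactly those of YYL. However, their (2.12) is not a consequence of (C3). The constant function $w_1n^{-\tau_1}$ has a coefficient vector of norm $w_1d_{nj}^{1/2}n^{-\tau_1}$. The first assertion of Theorem 2 does not use (2.12).

### 2.3. Verification of Condition (C7)

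Write $\varepsilon=Y-\mu$.

**Proposition 1.**

1. *Part* (i) *of* (C7) *holds for the canonical link. Part* (ii) *holds, for any link, if the conditional law of $Y$ is the member with mean $\mu$ of a family of densities $c(y)\exp\{Q(\nu,y)/\phi\}$, indexed by the mean $\nu$, with $\phi$ fixed.*
2. *Part* (ii) *also holds if $V\ge v_0$ and $E(e^{\lambda\varepsilon}|\mathbf x,U)\le e^{\sigma^2\lambda^2/2}$ for $|\lambda|\le\lambda_0$, where $v_0$, $\sigma$, and $\lambda_0$ are positive constants.*
3. *Assume* (C3)*,* (C5)*, and property* (b)*. Suppose that $\max_{j\in s^*}EX_j^2$ and $\mathrm{Var}(Y|\mathbf x,U)$ are uniformly bounded, and that so is $(g^{-1})'$ between $\mathbf x^T\boldsymbol\alpha(U)$ and $\mathbf z^T\boldsymbol\beta^*$. Then, part* (iii) *holds if $nq^2d_n^{-2\upsilon}=o(N_n)$.*
4. *Under* (C3) *and* (C4)*, with $\phi_n=O(\log n)$, part* (iv) *holds if $1/5\le2\tau_1+\tau_2<4/5$.*

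Thus, parts (i) and (ii) place no restriction on the normal, logistic, and Poisson models studied by YYL, whatever the distribution of the covariates. They also cover least squares with subexponential errors.

For constant $\phi_n$, the second restriction in (iv) merely replaces $O$ by $o$ in a bound that (C6) already forces.

**Proposition 2.** *If all predictors use the same basis, then* (C3)*,* (C6)*, and* (C7)(i) *imply $md_n\log p=O(n)$.*

## 3. Examples

Each example below satisfies (C1)–(C6) and all but one part of (C7), and sure screening fails in each.

Let $U$ be uniform on $[0,1]$, let $J$ be independent of $U$ and uniform on $\{1,2,3\}$, and set

$$X_j=I(J=j),\qquad Y=\alpha_1(U)X_1+\varepsilon.$$

Take $p=3$, $m=2$, $\tau_2=\kappa=0$, the identity link, and $V=1$. Use linear B-splines with $d_n=\lceil n^{1/5}\rceil$ knots, spaced $\Delta=1/(d_n-1)$ apart.

Condition (C6) holds with $\delta=\infty$. Indeed, the integral of the square of a linear function over a knot interval, or over half of one, is comparable to $\Delta$ times the sum of its squared values at the two knots. Hence, the eigenvalues of $E\mathbf z\mathbf z^T$ are of order $1/d_n$. The matrix $n^{-1}\sum_i\mathbf z_i\mathbf z_i^T$ is tridiagonal, and its entries have variance $O\{1/(nd_n)\}$. Its Frobenius distance from its mean is therefore $O_p(n^{-1/2})=o_p(1/d_n)$.

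The three blocks of the design matrix are orthogonal. Let $W_j$ be the squared length of the projection of the response vector on block $j$. Then, $\hat s$ omits the index with the smallest $W_j$.

**Example 1 (number of basis functions).** Let $\varepsilon\sim N(0,1)$ be independent of the covariates, and let $\alpha_1\equiv n^{-\tau_1}$, with $\tau_1=0.48$. There is no approximation error. Given the covariates, on $E_n$, the $W_j$ are independent chi-squared variables with $d_n$ degrees of freedom. Only $W_1$ is noncentral, and its noncentrality is at most $n^{0.04}=o(d_n^{1/2})$. The variables $(W_j-d_n)/(2d_n)^{1/2}$ thus converge jointly to independent standard normals, and $Pr(1\notin\hat s)\to1/3$. Only the first restriction in (C7)(iv) fails.

**Example 2 (approximation error).** Keep the normal errors, replace each $X_j$ by $X_jI(U>\Delta/2)$, and let $\alpha_1(u)=\max(\Delta/2-u,0)$. The verification of (C6) is unchanged. The function $\alpha_1$ has Lipschitz constant one and $\|\alpha_1\|_2^2=\Delta^3/24$, so (C2) and (C3) hold with $\upsilon=1$ and $\tau_1=3/10$. Take $\alpha_{n1}=0$, which satisfies (b) and gives $A_n=0$. Since $Y=\varepsilon$, symmetry gives $Pr(1\notin\hat s)\to1/3$. Only the requirement on $\rho_n$ in (C7)(iii) fails.

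In this example, the data have the same law whichever predictor carries the coefficient function. Hence, no other definition of $\hat s$ can have the sure screening property under (C1)–(C6).

**Example 3 (tails).** Return to the original covariates, and let $\alpha_1\equiv n^{-3/8}$. Given the covariates, let $\varepsilon$ be standard normal if $J=1$, and otherwise distributed as a symmetric stable variable $S$ of index $3/2$. Then, $W_1=O_p(n^{1/4})$. Let $n_j$ be the number of observations with $J_i=j$. Because constants are splines, for $j=2,3$,

$$W_j\ge n_j^{-1}\Big(\sum_{i:J_i=j}\varepsilon_i\Big)^2,$$

and the right side is conditionally distributed as $n_j^{1/3}S^2$. Therefore, $Pr(1\notin\hat s)\to1$, although (i), (iii), and (iv) hold. Some assumption on the response is thus needed in addition to (C6). We do not claim that (ii) is the weakest one.

## 4. Conclusion

Under (C1)–(C7), sure joint screening follows from Taylor's formula, the volume ratio of two balls, and Markov's inequality. The lower bound in (C6) turns a missed predictor into a large score, and the upper bound turns that score into a large averaged likelihood ratio. The proof uses the optimality of $\hat s$ only through $L(\hat s)\ge\ell(\boldsymbol\beta^*)$, so it applies to any selected set of size $m$ that meets this inequality. It does not cover nonconcave quasi-likelihoods.

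## Supplementary Material

### S1. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $K_1=C_1n/d_n$, $K_2=C_2n/d_n$, and $h=K_1R/(18K_2)$. Then, $3h\le R$ and $9K_2h^2/2=2T$. For each set $s$, let $B_s=\{\mathbf v\in H_s:\|\mathbf v\|_2\le3h\}$, and define the averaged likelihood ratio

$$\Lambda_s=\frac{I(F_n)}{\mathrm{vol}(B_s)}\int_{B_s}\exp\left\{\frac{\ell(\boldsymbol\beta^*+\mathbf v)-\ell_0}{\phi_n}\right\}d\mathbf v,$$

using Lebesgue measure on $H_s$. By (2.3) and Tonelli's theorem, $E\Lambda_s\le1$ for every fixed $s$.

Suppose that $E_n$ and $F_n$ occur, $A_n\le T$, and $s^*\not\subset\hat s$. Let $s=\hat s\cup s^*$, and let $\mathbf G$ be the orthogonal projection of $\ell'(\boldsymbol\beta^*)$ on $H_s$. For $\mathbf v\in H_s$ with $\|\mathbf v\|_2\le R$, Taylor's formula gives

$$\mathbf G^T\mathbf v-\frac{K_2}{2}\|\mathbf v\|_2^2\le\ell(\boldsymbol\beta^*+\mathbf v)-\ell(\boldsymbol\beta^*)\le\mathbf G^T\mathbf v-\frac{K_1}{2}\|\mathbf v\|_2^2. \tag{S.1}$$

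*Step 1: the score is large.* Every $\boldsymbol\beta\in H_{\hat s}$ vanishes on an active block, so $t=R/\|\boldsymbol\beta-\boldsymbol\beta^*\|_2$ lies in $(0,1]$. Concavity and the right inequality in (S.1), at $\mathbf v=t(\boldsymbol\beta-\boldsymbol\beta^*)$, yield

$$t\{\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta^*)\}\le R\|\mathbf G\|_2-K_1R^2/2.$$

If the right side were negative, it would also bound $\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta^*)$ throughout $H_{\hat s}$, giving $L(\hat s)<\ell(\boldsymbol\beta^*)$. This contradicts (2.2), because $s^*$ is contained in a set of size $m$. Hence, $\|\mathbf G\|_2\ge K_1R/2=9K_2h$.

*Step 2: the average is large.* Consider the ball in $H_s$ with center $2h\mathbf G/\|\mathbf G\|_2$ and radius $h$. It lies in $B_s$ and occupies the fraction $3^{-\dim H_s}\ge9^{-md_n}$ of its volume. On this ball, $\mathbf G^T\mathbf v\ge h\|\mathbf G\|_2\ge9K_2h^2$, so the left inequality in (S.1) gives

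$$\ell(\boldsymbol\beta^*+\mathbf v)-\ell_0\ge9K_2h^2-\frac{K_2}{2}(3h)^2-A_n=2T-A_n\ge T.$$

Therefore,

$$\Lambda_s\ge9^{-md_n}e^{T/\phi_n}. \tag{S.2}$$

*Step 3: Markov's inequality.* For fixed $s$, the event (S.2) has probability at most $9^{md_n}e^{-T/\phi_n}$. The set $\hat s\cup s^*$ has at most $p^m$ possible values. Summing over them proves (2.4). $\square$

**Proof of Theorem 2.** For $j\in s^*$ and large $n$, Conditions (C3) and (C7)(iii), the Cauchy–Schwarz inequality, and property (a) give

$$\frac{w_1^2n^{-2\tau_1}}{4}\le\|\alpha_{nj}\|_2^2\le(l+1)\sum_k(\beta_{jk}^*)^2E\psi_{jk}^2(U)\le\frac{(l+1)C_4}{d_n}\|\boldsymbol\beta_j^*\|_2^2.$$

We may thus apply Theorem 1 with $R=\min(\delta,\,cd_n^{1/2}n^{-\tau_1})$, for a constant $c>0$. Then, $T\asymp N_n$, so the first three terms of (2.4) tend to zero. So does the last, provided that

$$\phi_nm(d_n+\log p)=o(T). \tag{S.3}$$

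By (C3), (C4), and $d_n=O(n^{1/5})$,

$$\phi_nm\log p=O(n^{\tau_2+\kappa}\log n)=o(n^{1-2\tau_1}),\qquad\phi_nmd_n^2=O(n^{9/10}\log n)=o(n).$$

Together with (C7)(iv), these prove (S.3).

Under (2.5), take $R=w_1d_nn^{-\tau_1}$ instead. Then, $T\asymp d_nn^{1-2\tau_1}\ge N_n$. The left side of (S.3) is $O(d_nn^{\tau_2+\kappa}\log n)=o(T)$, without any use of (iv). $\square$

### S2. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For any mean $\nu$, the definition of $Q$ gives

$$Q(\nu,Y)-Q(\mu,Y)=\theta(\nu)\varepsilon-D(\nu), \tag{S.4}$$

where

$$\theta(\nu)=\int_\mu^\nu\frac{dt}{V(t)},\qquad D(\nu)=\int_\mu^\nu\frac{t-\mu}{V(t)}\,dt.$$

*Assertion 1.* Under the canonical link, $\ell''(\boldsymbol\beta)=-\sum_iV\{g^{-1}(\mathbf z_i^T\boldsymbol\beta)\}\mathbf z_i\mathbf z_i^T$, so $\ell$ is concave. For the stated family, $\exp[\{\ell(\boldsymbol\beta)-\ell_0\}/\phi]$ is the ratio of a conditional density of the responses to their true conditional density. Hence, (2.3) holds with $\phi_n=\phi$ and $F_n$ the whole sample space.

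*Assertion 2.* Put $b_n=2\lambda_0^{-1}\log n$ and $F_n=\{\max_i|\varepsilon_i|\le b_n\}$. Markov's inequality gives $Pr(F_n^c)\le2e^{\sigma^2\lambda_0^2/2}/n$. With $\sigma_n^2=\max(\sigma^2,2b_n/\lambda_0)$,

$$E\{I(|\varepsilon|\le b_n)e^{\lambda\varepsilon}|\mathbf x,U\}\le e^{\sigma_n^2\lambda^2/2}\quad\text{for all real }\lambda.$$

For $|\lambda|\le\lambda_0$, this follows from the hypothesis, and otherwise from $|\lambda|b_n\le\lambda^2b_n/\lambda_0$. Also, $|t-\mu|\ge v_0|\theta(t)|$, so integration gives $D(\nu)\ge v_0\theta(\nu)^2/2$. Take $\phi_n=\sigma_n^2/v_0$ and $\lambda=\theta(\nu)/\phi_n$. By (S.4),

$$E\big[I(|\varepsilon|\le b_n)\,e^{\{Q(\nu,Y)-Q(\mu,Y)\}/\phi_n}\,\big|\,\mathbf x,U\big]\le1.$$

Setting $\nu=g^{-1}(\mathbf z^T\boldsymbol\beta)$ and multiplying over the independent observations gives (2.3).

*Assertion 3.* Let $\xi=\mathbf z^T\boldsymbol\beta^*-\mathbf x^T\boldsymbol\alpha(U)$ and $\nu=g^{-1}(\mathbf z^T\boldsymbol\beta^*)$. Since $|\xi|\le\rho_n\sum_{j\in s^*}|X_j|$, we have $E\xi^2=O(q^2\rho_n^2)$. By (C5), $|\theta(\nu)|\le M|\xi|$. Consequently,

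$$0\le D(\nu)\le|\nu-\mu|\,|\theta(\nu)|=O(\xi^2).$$

By (S.4), $A_n=\sum_iD_i-\sum_i\theta_i\varepsilon_i$, where the subscript indicates the observation. The first sum is nonnegative, with mean $O(nq^2\rho_n^2)$. The second has mean zero and variance $O(nq^2\rho_n^2)$. Thus, $A_n=O_p(1+nq^2\rho_n^2)$. Property (b) gives $nq^2\rho_n^2=o(N_n)$. Both requirements in (iii) follow, because $N_n\to\infty$ and $N_n\le n^{1-2\tau_1}$.

*Assertion 4.* The inequality $2\tau_1+\tau_2<4/5$ is equivalent to $\tau_2+1/5<1-2\tau_1$, which gives the first restriction. The second follows from

$$\tau_2+1/5+\kappa<6/5-(2\tau_1+\tau_2)\le1.\qquad\square$$

**Proof of Proposition 2.** We adapt the packing argument used for lower bounds in compressed sensing. Fix a sample in $E_n$. By (a), some basis function, say the $k$th, is nonzero at no more than $n_0=(l+1)n/d_n$ of the $U_i$. Consider the $p\times p$ submatrix of $-(d_n/n)\ell''(\boldsymbol\beta^*)$ on the coordinates $\beta_{1k},\ldots,\beta_{pk}$. It is positive semidefinite and has rank at most $n_0$. It therefore equals $\Gamma^T\Gamma$, for a matrix $\Gamma$ with at most $n_0$ rows. By (C6),

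$$C_1\|\mathbf v\|_2^2\le\|\Gamma\mathbf v\|_2^2\le C_2\|\mathbf v\|_2^2$$

for every $\mathbf v$ with at most $m$ nonzero entries.

Let $t=\lfloor m/2\rfloor$, so that $1\le t<p$. For such integers, there are at least $\{p/(4t)\}^{t/2}$ subsets of $\{1,\ldots,p\}$ of size $t$ whose pairwise intersections have fewer than $t/2$ elements (Foucart and Rauhut (2013), Lemma 10.12). The images under $\Gamma$ of their indicator vectors have norm at most $(C_2t)^{1/2}$ and are at least $(C_1t)^{1/2}$ apart. Comparing volumes gives

$$\frac t2\log\frac{p}{4t}\le n_0\log\{1+2(C_2/C_1)^{1/2}\}.$$

Since $t\ge m/3$ and $t\log(4t)=o(n/d_n)$ by (C3), we obtain $m\log p=O(n/d_n)$. $\square$
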